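# THE EXACT MODULUS OF STABILITY FOR IDENTIFYING A SMOOTH NON-PENETRATING BREAKING LINE FROM ALL BOUNDARY LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification of a breaking line with non-penetration and Barenblatt cohesion is studied for anti-plane shear of a rectangle, loaded and observed on both horizontal sides. The line is a graph, bounded in $C^m$ with $m\ge3$ and flat near its known ends. The total energy is strongly convex. If the responses to all loads are known with relative error $\delta$, the worst-case uniform error in the line has the exact order $\delta|\ln\delta|^2$. The upper bound recovers the conformal welding of the line from loads under which the faces just touch. It uses loads of unit size without cohesion, and of size $1/\delta$ with cohesion. The matching lower bound is an explicit multi-scale example. For finitely many prescribed loads, stability is at best logarithmic.

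2020 *Mathematics Subject Classification.* 35R30, 35J87, 49J40, 74R10.

*Key words and phrases.* Variational inequality, non-penetrating crack, shape identification, optimal stability, conformal welding.

## 1. Introduction

This paper determines how accurately a breaking line can be identified from inexact boundary measurements. The model is the variational inequality (VI) of Kovtunenko and Kunisch [12], posed on the rectangle of their numerical example. They identify the line from one load. They observe that a part in contact can be invisible [12, Lemma 4.2], and conclude from simulations that the load should keep the faces open. We ask how much can be gained from the best possible use of loads.

Consider a $C^m$-bounded class of graphs, $m\ge3$, that are flat near their known ends, and a cohesion law that satisfies the smallness condition of [12]. Let $\operatorname{Err}(\delta)$ be the largest uniform distance between two such lines whose responses to all loads agree up to the relative error $\delta$. We prove that, for small $\delta$,
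$$c\,\delta|\ln\delta|^2\le \operatorname{Err}(\delta)\le C\,\delta|\ln\delta|^2. \tag{1.1}$$
With one prescribed load the error is at least $c|\ln\delta|^{-m}$. Identification can therefore be improved from logarithmic to almost Lipschitz, and no further than (1.1). The improvement comes from contact between the faces.

The subject goes back to the uniqueness theorem for linear cracks in [7]. Nonlinear impedance laws are treated in [10], and breaking lines in [8]. For finitely smooth unknown boundaries with linear boundary conditions, stability is logarithmic [1]. This remains so when all boundary measurements are available, by the exponential instability examples of [6], which follow [13].

For Signorini obstacles, uniqueness from one measurement was proved in [9]. Wang [16] obtained a double-logarithmic estimate and noted a logarithmic lower bound. Zhao [17] determined an inhomogeneous obstacle from the full nonlinear boundary map, using data whose unconstrained solution violates the constraint near a chosen point. Our touching loads are a quantitative relative of that device. The uniform stability estimates in these works are logarithmic or weaker.

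The paper develops the following points for the class of lines described above.

(i) *Conformal coordinates.* In Section 2 the two sides of the line are mapped onto rectangles. The two parametrizations of the line differ by its conformal welding. It is classical that a smooth curve is determined by its welding up to normalization, see [4, 15].

(ii) *Open faces.* Loads that open the line give the conformal type of each side with Lipschitz stability (Lemma 3.2). The proof multiplies traces of holomorphic functions, an idea taken from Belishev [2]; see [3] for its use in stability.

(iii) *Touching faces.* Preventing a penetration of depth $\eta$ changes the observation by at least $c\eta/|\ln\eta|$. This gives the welding at the cost of one logarithm. Passing from the welding to the line costs a second one (Theorem 3.1). Loads of unit size suffice without cohesion, while with cohesion we use loads of size $1/\delta$.

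(iv) *Lower bound for all loads.* In Theorem 4.1 a sum of about $|\ln\delta|$ nested bumps loses both logarithms at once, uniformly over all loads and their contact sets.

(v) *Restricted experiments.* By Theorem 5.1, stability is at best logarithmic for finitely many prescribed loads. Without cohesion, the same holds if the faces are kept open, or if one side is replaced by a rigid foundation. A unilateral condition alone is thus not enough for (1.1).

## 2. Breaking-line identification in conformal coordinates

Fix $H,M>0$, $d_0\in(0,\pi/4)$ and an integer $m\ge3$. Let $\Omega=(0,\pi)\times(-H,H)$. Its vertical sides form $\Gamma^{\rm D}$, and its horizontal sides $\Gamma^\pm=(0,\pi)\times\{\pm H\}$ form $\Gamma^{\rm N}$. The rectangle of [12, Section 5] corresponds to $H=\pi/4$. The admissible lines are the graphs $\Sigma_\psi$ of functions in
$$\Psi:=\{\psi\in C^m[0,\pi]:\ \|\psi\|_{C^m}\le M,\ |\psi|\le H/2,\ \operatorname{supp}\psi\subset[d_0,\pi-d_0]\}.$$
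Each line splits $\Omega$ into an upper part $\Omega^+_\psi$ and a lower part $\Omega^-_\psi$. The maps
$$\Theta_\psi(x)=\big(x_1,\ x_2+\psi(x_1)(1-|x_2|/H)\big) \tag{2.1}$$
take $\Omega_0^\pm$ onto $\Omega_\psi^\pm$ and are uniformly bi-Lipschitz. Hence the Poincaré and trace inequalities are uniform in $\psi$.

Put
$$V_\psi=\{v\in H^1(\Omega_\psi^+\cup\Omega_\psi^-):\ v=0\text{ on }\Gamma^{\rm D}\},\qquad a(u,v)=\int_{\Omega^+_\psi\cup\Omega_\psi^-}\nabla u\cdot\nabla v\,dx.$$
The jump $[\![v]\!]$ is the upper trace on $\Sigma_\psi$ minus the lower one. The shear modulus is normalized to one, and unmarked norms of functions are $L^2$-norms. For the surface energy density we assume:

**(A1)** $\alpha\in C^2(\mathbb R)$, $|\alpha'|\le K_1$ and $|\alpha''|\le K_2$, where $K_1,K_2\ge0$;

**(A2)** there is $\theta<1$ such that $K_2\int_{\Sigma_\psi}[\![v]\!]^2\,dS\le\theta\,a(v,v)$ for all $\psi\in\Psi$ and $v\in V_\psi$.

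These conditions follow from (4.6), (4.7) and (4.36) in [12]. The positive constants $c,C$ depend only on $H,M,d_0,m$ and on an auxiliary number $\vartheta\in(0,\pi/2)$ where it occurs. In Sections 4 and 5 they may also depend on $K_1,K_2,\theta$.

For a load $g\in L^2(\Gamma^{\rm N})$, the state $u\in V_\psi$ satisfies $[\![u]\!]\ge0$ and
$$a(u,v-u)+\int_{\Sigma_\psi}\alpha'([\![u]\!])[\![v-u]\!]\,dS\ge\int_{\Gamma^{\rm N}}g(v-u)\,dS \tag{2.2}$$
for all $v\in V_\psi$ with $[\![v]\!]\ge0$. By (A2) the energy is strongly convex, so the state exists and is unique. The *observation* is $\mathcal N_\psi g:=u|_{\Gamma^{\rm N}}$. For a set $\mathcal G$ of loads, the *worst-case error* is
$$\operatorname{Err}(\delta;\mathcal G):=\sup\big\{\|\psi-\tilde\psi\|_\infty:\ \psi,\tilde\psi\in\Psi,\ \|\mathcal N_\psi g-\mathcal N_{\tilde\psi}g\|\le\delta(1+\|g\|)\ \ \forall g\in\mathcal G\big\}.$$
No reconstruction method can guarantee an error below half of this number from data of that accuracy. We write $\mathcal G_R=\{g:\|g\|\le R\}$ for $1\le R\le\infty$. Estimate (1.1) refers to $\mathcal G_\infty$.

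Let $\mathcal B_\psi$ denote the observation map in the brittle case $\alpha=0$. It is positively homogeneous.

**Lemma 2.1.** *If $\|\mathcal N_\psi g-\mathcal N_{\tilde\psi}g\|\le\delta(1+\|g\|)$ on $\mathcal G_R$, then*
$$\|\mathcal B_\psi g-\mathcal B_{\tilde\psi}g\|\le\varepsilon\|g\|\quad\text{for all }g\in L^2(\Gamma^{\rm N}), \tag{2.3}$$
*with $\varepsilon=C(\delta+K_1/R)$.*

*Proof.* Let $u$ and $u^0$ be the states with and without cohesion. Testing each VI with the other state gives $a(u-u^0,u-u^0)\le K_1\int|[\![u-u^0]\!]|\,dS$. Hence $\|\mathcal N_\psi g-\mathcal B_\psi g\|\le CK_1$ for every load. For $\|g\|=1$ and finite $r\in[1,R]$, the load $rg$ yields
$$r\|\mathcal B_\psi g-\mathcal B_{\tilde\psi}g\|\le(1+r)\delta+CK_1.$$
Divide by $r$ and let $r\to R$. □

We identify $x$ with $z=x_1+ix_2$ and extend $\psi$ evenly and $2\pi$-periodically. Its graph cuts the cylinder $Z=(\mathbb R/2\pi\mathbb Z)\times(-H,H)$ into two ring domains $Z^\pm$. Let $F^\pm$ map $Z^\pm$ conformally onto the straight cylinder $\{0<\pm\operatorname{Im}\zeta<\ell^\pm\}$ of period $2\pi$, taking the graph to the real axis, with $F^\pm(0)=0$. By symmetry, $F^\pm(-\bar z)=-\overline{F^\pm(z)}$, and $F^\pm$ maps $\Omega_\psi^\pm$ onto a rectangle over $(0,\pi)$.

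The function $|\operatorname{Im}F^\pm|/\ell^\pm$ is harmonic, has boundary values $0$ and $1$, and has total flux $2\pi/\ell^\pm$. Schauder estimates, Hopf's lemma and the minimum modulus principle therefore give
$$c\le\ell^\pm\le C,\qquad \|F^\pm\|_{C^2(\overline{\Omega_\psi^\pm})}\le C,\qquad |(F^\pm)'|\ge c. \tag{2.4}$$
On $[0,\pi]$ we define the boundary parametrizations and the *welding*:
$$P^\pm(t):=\operatorname{Re}F^\pm(t\pm iH),\qquad \omega:=F^-\circ(F^+)^{-1}.$$
They are increasing diffeomorphisms of $[0,\pi]$, bounded in $C^2$, with derivatives at least $c$. In particular, $\sin\omega(s)$ is comparable to $\sin s$.

Let $u_g\in V_\psi$ solve the linear problem $a(u_g,v)=\int_{\Gamma^{\rm N}}gv\,dS$ for all $v\in V_\psi$, and put $L_\psi g=u_g|_{\Gamma^{\rm N}}$. By conformal invariance, in $\Omega_\psi^\pm$ we have
$$u_g=\operatorname{Re}\sum_{k\ge1}b_k^\pm\sin kF^\pm,\qquad b_k^\pm=\frac{2}{\pi k\sinh k\ell^\pm}\int_0^\pi g(t,\pm H)\sin kP^\pm(t)\,dt. \tag{2.5}$$
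The single mode $\operatorname{Re}\sin kF^\pm$ is produced by the load $k\sinh(k\ell^\pm)(P^\pm)'\sin kP^\pm$. In the coordinate $s=F^+$ on the line, the jump of $u_g$ is
$$\gamma_g(s)=T^+g(s)-T^-g(\omega(s)),\qquad T^\pm g(s):=\sum_{k\ge1}b_k^\pm\sin ks. \tag{2.6}$$
If $\gamma_g\ge0$, then $u_g$ solves the brittle VI, and $\mathcal B_\psi g=L_\psi g$.

Finally, consider the rectangle $(0,\pi)\times(0,\ell)$ with clamped vertical sides and a free top. The map from a traction on its bottom to the displacement there has the kernel
$$G_\ell(s,s')=\frac2\pi\sum_{k\ge1}\frac{\coth k\ell}{k}\sin ks\,\sin ks'.$$

**Lemma 2.2.** *Let $g_0=\pm1$ on $\Gamma^\pm$. Then*
$$|\gamma_g(s)|\le C\|g\|\sin s,\qquad |\gamma_g'(s)|\le C\|g\|,\qquad \gamma_{g_0}(s)\ge c\sin s. \tag{2.7}$$
*For $\ell\in\{\ell^+,\ell^-,H\}$, $s\in[0,\pi]$ and $s'\in[\vartheta,\pi-\vartheta]$,*
$$c\sin s\,\ln\frac{2\pi}{|s-s'|}\le G_\ell(s,s')\le C\sin s\,\ln\frac{2\pi}{|s-s'|}. \tag{2.8}$$

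*Proof.* The first two bounds follow from (2.4), (2.5) and $|\sin ks|\le k\sin s$. For small $c$, the function $u_{g_0}-c\operatorname{Re}\sin F^+$ solves the linear problem in $\Omega^+_\psi$ with a nonnegative load, so it is nonnegative. Likewise $u_{g_0}\le0$ in $\Omega_\psi^-$. This proves the third bound.

Inserting $\coth k\ell=\sum_{n\in\mathbb Z}e^{-2|n|k\ell}$ and summing over $k$ gives
$$G_\ell(s,s')=\frac1{2\pi}\sum_{n\in\mathbb Z}\ln\Big(1+\frac{2\sin s\,\sin s'}{\cosh2n\ell-\cos(s-s')}\Big). \tag{2.9}$$
The terms with $n\ne0$ are nonnegative, and their sum is at most $C\sin s$. The term with $n=0$ is comparable to $\ln(2\pi/|s-s'|)$ when $|s-s'|\le\vartheta/2$, and to $\sin s$ otherwise. □

## 3. Stability due to contact of the faces

In this section a tilde marks the objects belonging to a second line $\tilde\psi\in\Psi$, and we omit the subscripts $\psi,\tilde\psi$. Put $\lambda(r):=\ln(e+1/r)$. This function is decreasing and at least one.

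**Lemma 3.1.** *If (2.3) holds, then $\|L-\tilde L\|\le C\varepsilon$ in the operator norm of $L^2(\Gamma^{\rm N})$.*

*Proof.* Let $\|g\|=1$. By (2.7) there is $C_0\le C$ such that the loads $g+C_0g_0$ and $C_0g_0$ have nonnegative jumps (2.6) for both lines. Apply (2.3) to these two loads and subtract. □

**Lemma 3.2.** *If $\|L-\tilde L\|\le\varepsilon$, then*
$$\|P^\pm-\tilde P^\pm\|+|\ell^\pm-\tilde\ell^\pm|\le C\varepsilon,\qquad \|T^\pm g-\tilde T^\pm g\|_{C^1}\le C\varepsilon\|g\|. \tag{3.1}$$

Appendix A contains the proof. The only part of (2.6) still to be found is the welding. The next lemma shows that even a small contact zone gives a strong signal on the boundary.

**Lemma 3.3.** *If $\|g\|\le1$ and $\gamma_g(s_0)=-\eta<0$ for some $s_0\in[\vartheta,\pi-\vartheta]$, then*
$$\eta\le C\lambda(\eta)\,\|\mathcal Bg-Lg\|.$$

*Proof.* By (2.7), $\eta\le C$ and $\gamma_g\le-\eta/2$ on an interval $I=[s_0-r,s_0+r]$ with $r=c\eta\le\vartheta/2$. Let $u^0$ be the brittle state and put $w=u^0-u_g$. Then $[\![w]\!]\ge\eta/2$ on $I$. Testing the VI with $u^0+y$ gives
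$$a(w,y)\ge0\quad\text{for all }y\in V_\psi\text{ with }[\![y]\!]\ge0. \tag{3.2}$$
Define $v\in V_\psi$ by $a(v,y)=\frac1{2r}\int_I[\![y]\!]\,ds$ for all $y\in V_\psi$. Conformal invariance and Lemma 2.2 imply
$$[\![v]\!](s)=\frac1{2r}\int_I\big(G_{\ell^+}(s,s')+G_{\ell^-}(\omega(s),\omega(s'))\big)\,ds'\le C\lambda(\eta)\,\gamma_{g_0}(s).$$
We may thus take $y=C\lambda(\eta)u_{g_0}-v$ in (3.2), and obtain
$$\frac\eta2\le a(v,w)\le C\lambda(\eta)\,a(u_{g_0},w)=C\lambda(\eta)\int_{\Gamma^{\rm N}}g_0\,(\mathcal Bg-Lg)\,dS.\qquad\square$$

**Lemma 3.4.** *If (2.3) holds, then $|\omega-\tilde\omega|\le C\varepsilon\lambda(\varepsilon)$ on $[\vartheta,\pi-\vartheta]$.*

*Proof.* Fix $s_0$ in this interval. We construct a load under which the faces of the first line just touch at $s_0$. Put
$$p^-(s)=\pm\sin s\,\big(\cos s-\cos\omega(s_0)\big).$$
Both $\omega(s_0)$ and $\tilde\omega(s_0)$ stay away from $0$ and $\pi$. Hence the sign can be chosen so that
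$$p^-(\tilde\omega(s_0))\ge c\,|\omega(s_0)-\tilde\omega(s_0)|. \tag{3.3}$$
Let $\beta=-(p^-\circ\omega)'(s_0)/\sin^2s_0$. The function
$$\beta\sin s\,(\cos s-\cos s_0)-p^-(\omega(s))$$
is bounded in $C^2$, vanishes at $0$ and $\pi$, and vanishes with its derivative at $s_0$. Its modulus is therefore at most $C_1\sin s\,(\cos s-\cos s_0)^2$, with $C_1\le C$. Consequently
$$p^+(s):=\beta\sin s\,(\cos s-\cos s_0)+C_1\sin s\,(\cos s-\cos s_0)^2$$
satisfies $p^+\ge p^-\circ\omega$ and $p^+(s_0)=0$.

The functions $p^\pm$ are sine polynomials of degree at most three with bounded coefficients. By (2.5) there is a load with $\|g\|\le1$ and $T^\pm g=c_0p^\pm$, where $c\le c_0\le1$. For this load $\gamma_g\ge0$, so $\mathcal Bg=Lg$. Then (2.3) and Lemma 3.1 give
$$\|\tilde{\mathcal B}g-\tilde Lg\|\le\|\tilde{\mathcal B}g-\mathcal Bg\|+\|Lg-\tilde Lg\|\le C\varepsilon.$$
On the other hand, by (3.1) and (3.3),
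$$\eta:=-\tilde\gamma_g(s_0)\ge c\,|\omega(s_0)-\tilde\omega(s_0)|-C\varepsilon.$$
If $\eta\le\varepsilon$, the claim follows. Otherwise Lemma 3.3, applied to the second line, gives $\eta\le C\varepsilon\lambda(\eta)\le C\varepsilon\lambda(\varepsilon)$. □

**Lemma 3.5.** *There is $\vartheta$, depending only on $H,M,d_0,m$, with the following property. If $|\ell^\pm-\tilde\ell^\pm|\le\eta$, and $|\omega-\tilde\omega|\le\eta$ on $[\vartheta,\pi-\vartheta]$, then $\|\psi-\tilde\psi\|_\infty\le C\eta\lambda(\eta)$.*

The proof uses a Cauchy integral and is deferred to Appendix B. The lemmas combine into the upper bound.

**Theorem 3.1.** *Assume (A1) and (A2). For $\delta>0$ and $1\le R\le\infty$, put $\delta_R=\delta+K_1/R$. Then, on the class $\Psi$,*
$$\operatorname{Err}(\delta;\mathcal G_R)\le C\,\delta_R\ln^2(e+1/\delta_R).$$

*Proof.* Lemma 2.1 gives (2.3) with $\varepsilon=C\delta_R\ge\delta_R$. By Lemmas 3.1, 3.2 and 3.4, the hypotheses of Lemma 3.5 hold with $\eta=C\varepsilon\lambda(\varepsilon)\ge\varepsilon$. Since $\lambda$ decreases, $\eta\lambda(\eta)\le C\delta_R\lambda(\delta_R)^2$. □

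The term $K_1/R$ is the ratio of the cohesive stress to the applied stress. It is below $10^{-5}$ for the parameters of [12, Section 5]. We do not know whether it can be omitted when $R$ is fixed and $K_1>0$.

## 4. A lower bound for all loads

We first reduce (2.2) to an inequality for the jump, now regarded as a function of $t=x_1$. By (2.1), for every $\psi$ the jumps form the space
$$X=H^{1/2}_{00}(0,\pi)=\Big\{\sum\phi_k\sin kt:\ \sum k\phi_k^2<\infty\Big\}.$$
The pairing of $X^\star$ with $X$ extends the product of $L^2(0,\pi)$. Define symmetric, uniformly bounded and uniformly coercive operators $A_\psi:X\to X^\star$ by
$$\langle A_\psi\phi,\phi\rangle=\min\{a(w,w):\ w\in V_\psi,\ [\![w]\!]=\phi\}.$$

Let $U_g\in H^1(\Omega)$ be the displacement of the unbroken rectangle. If $g=\sin kt$ on $\Gamma^\pm$ and $g=0$ on the opposite side, then
$$U_g=\frac{\sin kx_1\,\cosh k(H\pm x_2)}{k\sinh2kH}. \tag{4.1}$$
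Hence $\|U_g\|_{C^3(\{|x_2|\le H/2\})}\le C\|g\|$ for every load. Set
$$f_\psi^g(t)=(\partial_2U_g-\psi'\partial_1U_g)(t,\psi(t)),\qquad \tau_g(t)=\partial_1U_g(t,0),\qquad J_\psi=\sqrt{1+\psi'^2}.$$
Taylor's formula gives
$$\|f^g_\psi-f_0^g+(\psi\tau_g)'\|_\infty\le C\|\psi\|_{C^1}^2\|g\|. \tag{4.2}$$

**Lemma 4.1.** *The jump $\phi_\psi\ge0$ of the state satisfies $\|\phi_\psi\|_X\le C(1+\|g\|)$ and*
$$\langle A_\psi\phi_\psi+J_\psi\alpha'(\phi_\psi)-f_\psi^g,\ \xi-\phi_\psi\rangle\ge0\quad\text{for all }0\le\xi\in X. \tag{4.3}$$
*For every $g^*\in L^2(\Gamma^{\rm N})$,*
$$\int_{\Gamma^{\rm N}}g^*(\mathcal N_\psi g-U_g)\,dS=\int_0^\pi f_\psi^{g^*}\phi_\psi\,dt. \tag{4.4}$$
*The map $\psi\mapsto\mathcal N_\psi g$ is continuous from $\Psi$, with the $C^1$-norm, to $L^2(\Gamma^{\rm N})$. Moreover,*
$$\|A_\psi-A_0\|_{X\to X^\star}\le C\|\psi\|_{C^1}^2. \tag{4.5}$$

This is proved in Appendix C. For the flat line,
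$$A_0\sin kt=\tfrac k2\tanh(kH)\sin kt,$$
so $A_0^{-1}$ has the kernel $2G_H$. Let $\mu_1=\frac12\tanh H$ be the first eigenvalue. Assumption (A2) implies $K_2\le\theta\mu_1$.

For $f\in X^\star$, let $S(f)\ge0$ solve the obstacle problem
$$\langle A_0S(f)-f,\ \xi-S(f)\rangle\ge0\quad\text{for all }0\le\xi\in X.$$

**Lemma 4.2.** *The map $S:X^\star\to X$ is Lipschitz continuous. For $f,f_1\in L^2(0,\pi)$,*
$$\|S(f)-S(f_1)\|\le\mu_1^{-1}\|f-f_1\|,\qquad \|S(f)\|_{H^1}\le C\|f\|.$$
*If $q,b\in X$ satisfy $|q|\le b$ and $A_0b\ge0$, then $|S(f+A_0q)-S(f)|\le2b$.*

These facts rest on standard arguments for obstacle problems [11], which are supplied in Appendix D.

We now construct the example. Fix an even function $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1=\chi(0)$. For $n\ge1$ and $\eta>0$, put
$$h(t):=\eta\sum_{j=n+1}^{2n}\chi\big(2^j(t-\pi/2)\big). \tag{4.6}$$
This function is supported in $[\pi/4,3\pi/4]$, and
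$$\|h\|_\infty=n\eta,\quad \|h\|\le C\eta2^{-n/2},\quad \|h\|_{C^1}\le C\eta4^n,\quad \|h\|_{C^m}\le C\eta4^{mn}. \tag{4.7}$$
Although $h$ has height $n\eta$, its Hilbert transform is only of size $\eta$. That transform is concentrated on a set of capacity about $1/n$. The next lemma collects both factors.

**Lemma 4.3.** *Let $\tau\in C^1[0,\pi]$ and $q=-A_0^{-1}(h\tau)'$. There is $b\in X$ with*
$$|q|\le b,\qquad A_0b\ge0,\qquad \|b\|\le C\|\tau\|_{C^1}\,\eta/n.$$

*Proof.* Integration by parts gives $q(t)=2\,\mathrm{p.v.}\!\int\partial_{t'}G_H(t,t')\,(h\tau)(t')\,dt'$. By (2.9),
$$\partial_{t'}G_H(t,t')=\frac1\pi\,\frac{\sin t}{\cos t'-\cos t}+O(\sin t).$$
The function $t'\mapsto\tau(t')(t-t')/(\cos t'-\cos t)$ has $C^1$-norm at most $C\|\tau\|_{C^1}$ on $[\pi/4,3\pi/4]$, uniformly in $t\in[0,\pi]$. Freezing it at the point of this interval nearest to $t$, we find
$$|q(t)|\le C\|\tau\|_{C^1}\sin t\,\Big(\Big|\mathrm{p.v.}\!\int\frac{h(t')}{t-t'}\,dt'\Big|+\|h\|_{L^1}\Big). \tag{4.8}$$

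The Hilbert transform of $\chi$ is smooth, odd and $O(1/|y|)$ at infinity. It is thus bounded by $C\min(|y|,1/|y|)$. With $y=t-\pi/2$, the parenthesis in (4.8) is at most
$$C\eta\sum_{j=n+1}^{2n}\min\big(2^j|y|,\ 2^{-j}/|y|\big)+C\eta2^{-n}.$$
This is at most $C\eta$ everywhere. For $|y|\ge\rho:=2^{-n/2}$ it is at most $C\eta\rho\le C\eta/n$.

Now let
$$b_0(t)=\frac1{2\rho}\int_{|t'-\pi/2|<\rho}G_H(t,t')\,dt'.$$
Then $b_0\in X$ and $A_0b_0\ge0$. By (2.8) and Minkowski's inequality, $\|b_0\|\le C$. Also by (2.8), $b_0\ge c\sin t$ everywhere and $b_0\ge cn\sin t$ for $|y|\le\rho$. Hence $b=C\|\tau\|_{C^1}(\eta/n)\,b_0$ has the required properties. □

**Theorem 4.1.** *Assume (A1) and (A2). For every sufficiently small $\delta>0$ there is $h\in\Psi\cap C^\infty$ with $\|h\|_\infty\ge c\,\delta|\ln\delta|^2$ and*
$$\|\mathcal N_hg-\mathcal N_0g\|\le\delta(1+\|g\|)\quad\text{for all }g\in L^2(\Gamma^{\rm N}).$$
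*Consequently, on the class $\Psi$ and for $\max(1,K_1/\delta)\le R\le\infty$,*
$$c\,\delta|\ln\delta|^2\le\operatorname{Err}(\delta;\mathcal G_R)\le C\,\delta|\ln\delta|^2. \tag{4.9}$$

*Proof.* Let $n$ be the largest integer with $16^{mn}\le1/\delta$, so that $n$ is comparable to $|\ln\delta|$. Take $h$ from (4.6) with $\eta=c_1n\delta$, where $c_1\in(0,1]$ is fixed below. By (4.7),
$$\|h\|_{C^m}\le Cn\sqrt\delta,\qquad \|h\|_{C^1}^2\le Cn^2\delta^{2/3}\,\eta/n.$$
For small $\delta$ we thus have $h\in\Psi$ and $\|h\|_{C^1}^2+\|h\|\le C\eta/n$. Fix a load $g$ and abbreviate $\sigma=(1+\|g\|)\eta/n$.

With $f=f_0^g-\alpha'(\phi_0)$, inequality (4.3) for the flat line reads $\phi_0=S(f)$. In particular, $\|\phi_0'\|\le C(1+\|g\|)$. Put $\hat\phi=S(f-(h\tau_g)')$. Lemmas 4.2 and 4.3 give
$$\|\hat\phi-\phi_0\|\le C\sigma. \tag{4.10}$$
For the line $h$, inequality (4.3) can be written as
$$\phi_h=S\big(f-(h\tau_g)'+\alpha'(\phi_0)-\alpha'(\phi_h)+r\big),$$
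where
$$r=(A_0-A_h)\phi_h+(1-J_h)\alpha'(\phi_h)+f_h^g-f_0^g+(h\tau_g)'.$$
By (4.2), (4.5) and $|J_h-1|\le h'^2$, we have $\|r\|_{X^\star}\le C\sigma$. Lemma 4.2 and $K_2\le\theta\mu_1$ then yield
$$\|\phi_h-\hat\phi\|\le\theta\|\phi_h-\phi_0\|+C\sigma.$$
Since $\theta<1$, this and (4.10) imply $\|\phi_h-\phi_0\|\le C\sigma$.

Let $\|g^*\|=1$. From (4.4), (4.2) and an integration by parts,
$$\int_{\Gamma^{\rm N}}g^*(\mathcal N_hg-\mathcal N_0g)\,dS=\int_0^\pi f_h^{g^*}(\phi_h-\phi_0)\,dt+\int_0^\pi h\,\tau_{g^*}\phi_0'\,dt+O(\sigma).$$
Both integrals on the right are $O(\sigma)$. Therefore
$$\|\mathcal N_hg-\mathcal N_0g\|\le C\sigma=Cc_1\delta(1+\|g\|),$$
with $C\ge1$ independent of $c_1$. Choose $c_1=1/C$. Finally, $\|h\|_\infty=c_1n^2\delta\ge c\,\delta|\ln\delta|^2$.

This proves the lower bound in (4.9). The upper bound is Theorem 3.1, because $\delta\le\delta_R\le2\delta$. □

## 5. Logarithmic lower bounds for restricted experiments

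The proof of Theorem 3.1 uses many loads, contact, and two elastic sides. We show that none of these can be given up. For the last one, let $\mathcal R_\psi g$ be the trace on $\Gamma^+$ of the minimizer of
$$\frac12\int_{\Omega_\psi^+}|\nabla u|^2\,dx-\int_{\Gamma^+}gu\,dS\quad\text{subject to }u=0\text{ on }\Gamma^{\rm D},\ u\ge0\text{ on }\Sigma_\psi.$$
This is the Signorini problem, in which the lower side is rigid.

**Theorem 5.1.** *Let $0<\delta<1/2$.*

*(a) Under (A1) and (A2), every set $\mathcal G$ of $N$ loads satisfies $\operatorname{Err}(\delta;\mathcal G)\ge c\,(N|\ln\delta|)^{-m}$.*

*(b) There is $\psi\in\Psi$ with $\|\psi\|_\infty\ge c|\ln\delta|^{-2m}$ and $\|L_\psi-L_{-\psi}\|\le\delta$. In particular, $\|\mathcal B_\psi g-\mathcal B_{-\psi}g\|\le\delta\|g\|$ for every load that keeps both lines open.*

*(c) The same $\psi$ satisfies $\|\mathcal R_\psi g-\mathcal R_{-\psi}g\|\le C\delta\|g\|$ for all $g\in L^2(\Gamma^+)$.*

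Part (b) is the known linear instability [6, 13] in the present geometry, and is needed for (c). We use the Borsuk–Ulam theorem as in the theory of nonlinear widths [5].

*Proof.* Let $\Xi:\Psi\to\mathbb R^p$ be continuous in the $C^1$-norm. Take $p+1$ dilated copies $\chi_i$ of $\chi$, with disjoint supports of length $c/p$ in $[\pi/4,3\pi/4]$. The functions $cp^{-m}\sum\xi_i\chi_i$ with $\max|\xi_i|=1$ lie in $\Psi$ and form a centrally symmetric $p$-sphere. The Borsuk–Ulam theorem gives $\psi$ with
$$\|\psi\|_\infty=cp^{-m},\qquad \Xi(\psi)=\Xi(-\psi). \tag{5.1}$$

(a) By (4.1) and (4.4), the $j$-th sine coefficients of $\mathcal N_\psi g-U_g$ on $\Gamma^\pm$ are bounded by $Ce^{-jH/2}(1+\|g\|)$. Let $\Xi$ list those with $j\le k$ for all $g\in\mathcal G$, so that $p=2Nk$. The pair in (5.1) then satisfies
$$\|\mathcal N_\psi g-\mathcal N_{-\psi}g\|\le Ce^{-kH/2}(1+\|g\|)\quad\text{for }g\in\mathcal G.$$
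Take $k=\lceil C|\ln\delta|\rceil$.

(b) Without constraint and cohesion, the derivation of (4.4) gives
$$\int_{\Gamma^{\rm N}}g^*(L_\psi g-U_g)\,dS=\langle f_\psi^{g^*},A_\psi^{-1}f_\psi^g\rangle.$$
In the sine bases of $\Gamma^\pm$, the entries of this form are continuous in $\psi$ and bounded by $Ce^{-(i+j)H/2}$. Let $\Xi$ list the $p=4k^2$ entries with $i,j\le k$. Estimating the Hilbert–Schmidt norm of the remaining entries, we obtain $\|L_\psi-L_{-\psi}\|\le Ce^{-kH/2}$. Choose $k$ as before.

(c) Define $A^\ell:X\to X^\star$ by $A^\ell\sin ks=k\tanh(k\ell)\sin ks$, with $\ell=\ell^+$. If $u$ is the Signorini state, then $u-u_g$ minimizes the Dirichlet integral subject to $u\ge0$ on $\Sigma_\psi$. In the coordinate $s=F^+$, the trace $\phi\ge0$ of $u$ therefore satisfies
$$\langle A^\ell(\phi-T^+g),\ \xi-\phi\rangle\ge0\quad\text{for all }0\le\xi\in X. \tag{5.2}$$
Testing the equation of $u_{g^*}$ with $u-u_g$ gives
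$$\int_{\Gamma^+}g^*(\mathcal R_\psi g-L_\psi g)\,dS=\langle A^\ell(\phi-T^+g),\ T^+g^*\rangle. \tag{5.3}$$
The welding occurs in neither formula. By (b) and Lemma 3.2, the operators $A^\ell$ and $T^+:L^2\to X$ change by at most $C\delta$ when $\psi$ is replaced by $-\psi$. By coercivity in (5.2), $\phi$ changes by at most $C\delta\|g\|$ in $X$. The claim follows from (5.3). □

## Appendix A. Proof of Lemma 3.2

The linear problems on the two sides decouple. By reflection it suffices to treat the upper side, and we drop the sign $+$. All $O$-terms are understood in $L^2(0,\pi)$.

For $g\in L^2(0,\pi)$ put $W_g=\sum b_k\sin k(P+i\ell)$, with $b_k$ from (2.5). Then $\|W_g\|_{H^1}\le C\|g\|$. The real vector space $\mathcal H=\{W_g\}$ consists exactly of the functions $f(P+i\ell)$ such that $f$ is holomorphic in $|\operatorname{Im}\zeta|<\ell$, odd, $2\pi$-periodic, real on $\mathbb R$, and continuous up to the boundary with $H^1$ boundary values. Hence *the product of three elements of $\mathcal H$ belongs to $\mathcal H$*.

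We have $\operatorname{Re}W_g=Lg$, $(\operatorname{Im}W_g)'=-g$ and $\int_0^\pi\operatorname{Im}W_g\,dP=0$. Thus
$$\operatorname{Im}W_g(t)=\int_t^\pi g\,dt'-\frac1\pi\int_0^\pi gP\,dt',$$
and
$$\tilde W_g=W_g+i\kappa(g)+O(\varepsilon\|g\|),\qquad \kappa(g):=\frac1\pi\int_0^\pi g\,(P-\tilde P)\,dt. \tag{A.1}$$

Consider the real-linear operator $DW=\operatorname{Re}W+L((\operatorname{Im}W)')$ on complex $H^1(0,\pi)$. Since $L((\cos kP)')=-\coth(k\ell)\sin kP$ for $k\ge1$, it satisfies $\|DW\|\le C\|W\|$. It vanishes on $\mathcal H+i\mathbb R$. From $D\tilde W_g=(\tilde L-L)g$ we get
$$\|DW\|\le\varepsilon\|W\|_{H^1}\quad\text{for }W\in\tilde{\mathcal H}. \tag{A.2}$$

Let $E=\sin(P+i\ell)$. Then $E=W_{g_1}$ with $\|g_1\|\le C$. Using $E^2=\frac12\big(1-\cos2(P+i\ell)\big)$, we compute
$$D(iE^2)=\frac{\sin2P}{2\sinh2\ell},\qquad\text{so that}\quad\|D(iE^2)\|\ge c. \tag{A.3}$$
Write $\kappa_1=\kappa(g_1)$. All factors below are bounded in $H^1$, hence in $L^\infty$. By (A.1),
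$$\tilde W_{g_1}^3=E^3+3i\kappa_1E^2-3\kappa_1^2E-i\kappa_1^3+O(\varepsilon).$$
Apply $D$. The left side becomes $O(\varepsilon)$ by (A.2), and the first, third and fourth terms on the right vanish. By (A.3), $|\kappa_1|\le C\varepsilon$.

For $\|g\|\le1$ it follows that
$$\tilde W_{g_1}^2\tilde W_g=E^2W_g+i\kappa(g)E^2+O(\varepsilon).$$
Applying $D$ again gives $|\kappa(g)|\le C\varepsilon$. By duality, $\|P-\tilde P\|\le C\varepsilon$.

Next, $\sin(\tilde P+i\tilde\ell)\in\tilde{\mathcal H}$ differs from $\sin(P+i\tilde\ell)$ by $O(\varepsilon)$. Therefore
$$O(\varepsilon)=D\sin(P+i\tilde\ell)=\frac{\sinh(\ell-\tilde\ell)}{\sinh\ell}\,\sin P,$$
and $|\ell-\tilde\ell|\le C\varepsilon$. Finally, (2.5) gives $|b_k-\tilde b_k|\le C\varepsilon e^{-ck}\|g\|$, which proves the estimate for $T-\tilde T$. □

## Appendix B. Proof of Lemma 3.5

We may assume that $\eta$ is so small that $\ell^\pm<2\tilde\ell^\pm$. Extend $(\tilde F^\pm)^{-1}$ across $\operatorname{Im}\zeta=\pm\tilde\ell^\pm$ by Schwarz reflection, and put
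$$Q^\pm(z)=(\tilde F^\pm)^{-1}(F^\pm(z))-z.$$
These functions are periodic, holomorphic in $Z^\pm$, and uniformly Lipschitz up to the boundary. They vanish at $0$ and $\pi$. Writing $\Sigma,\tilde\Sigma$ for the extended graphs, we have $z+Q^\pm(z)\in\tilde\Sigma$ for $z\in\Sigma$. Moreover,
$$|\operatorname{Im}Q^\pm|\le C\eta\ \text{ on }\{x_2=\pm H\},\qquad \operatorname{Re}Q^+(iH/2)=0. \tag{B.1}$$

Both lines are flat near $\pi\mathbb Z$. By the Lipschitz bound there is a uniform $d_1\in(0,d_0/2]$ such that
$$\operatorname{Im}Q^\pm=0\quad\text{on }\Sigma':=\{x_2=0,\ \operatorname{dist}(x_1,\pi\mathbb Z)\le d_1\}. \tag{B.2}$$
For $z\in\Sigma$ and $s=F^+(z)$,
$$Q^+(z)-Q^-(z)=(\tilde F^-)^{-1}(\tilde\omega(s))-(\tilde F^-)^{-1}(\omega(s)).$$
Choose $\vartheta=cd_1$. By (2.4) and symmetry, $|Q^+-Q^-|\le C\eta$ on the part of $\Sigma$ where $\operatorname{dist}(x_1,\pi\mathbb Z)\ge d_1/2$. Multiply this jump by a fixed smooth cut-off that is supported in that part and equals one on $\Sigma\setminus\Sigma'$. The product $j$ satisfies $|j|\le C\eta$ and has Lipschitz constant at most $C$.

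Consider the periodic Cauchy integral over one period, oriented from left to right:
$$\mathcal C(z)=\frac1{4\pi i}\int_\Sigma j(\zeta)\cot\frac{\zeta-z}2\,d\zeta.$$
By the Plemelj theorem for Hölder densities on smooth curves [14], $\mathcal C$ extends continuously to $\Sigma$ from each side, and its upper value minus its lower value is $j$. For the density $1$ the integral equals $\pm\frac12$.

Let $z^*\in\Sigma$ be nearest to $z$, with distances taken on the cylinder. Then $|\zeta-z^*|\le2|\zeta-z|$ for $\zeta\in\Sigma$. Subtracting $j(z^*)$ from the density gives
$$|\mathcal C(z)|\le C\eta+C\int_\Sigma\min\Big(1,\frac\eta{|\zeta-z^*|}\Big)|d\zeta|\le C\eta\lambda(\eta). \tag{B.3}$$

The functions $Q^\pm-\mathcal C$ agree on $\Sigma\setminus\Sigma'$, so they define a holomorphic function $\Phi$ on $Z\setminus\Sigma'$. By (B.1)–(B.3) and the maximum principle, $|\operatorname{Im}\Phi|\le C\eta\lambda(\eta)$. The same bound holds for $|\Phi(iH/2)|$.

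Let $t\in[d_0,\pi-d_0]$ and $z=t+i\psi(t)$. The polygonal path from $iH/2$ through $t+iH/2$ to $z$ keeps the distance $\min(H,d_0)/2$ from the boundary of $Z\setminus\Sigma'$. The interior gradient estimate gives $|\Phi'|=|\nabla\operatorname{Im}\Phi|\le C\eta\lambda(\eta)$ along it. Hence $|Q^+(z)|\le C\eta\lambda(\eta)$. Since $z+Q^+(z)\in\tilde\Sigma$,
$$|\psi(t)-\tilde\psi(t)|\le(1+M)|Q^+(z)|\le C\eta\lambda(\eta).$$
For the remaining $t$ both functions vanish. □

## Appendix C. Proof of Lemma 4.1

Green's formula on the two sides gives
$$a(U_g,v)=\int_{\Gamma^{\rm N}}gv\,dS-\int_0^\pi f_\psi^g[\![v]\!]\,dt\quad\text{for }v\in V_\psi. \tag{C.1}$$
Put $w=u-U_g$, so that $[\![w]\!]=\phi_\psi$. Then (2.2) becomes
$$a(w,y)+\int_0^\pi\big(J_\psi\alpha'(\phi_\psi)-f^g_\psi\big)[\![y]\!]\,dt\ge0\quad\text{whenever }[\![w+y]\!]\ge0.$$
In particular, $a(w,y)=0$ if $[\![y]\!]=0$. Thus $w$ has minimal energy among functions with its jump, and $a(w,y)=\langle A_\psi\phi_\psi,[\![y]\!]\rangle$ for all $y\in V_\psi$. This proves (4.3), and the choice $\xi=0$ gives the bound on $\phi_\psi$. Formula (4.4) is (C.1) for $g^*$ and $v=w$, because $a(U_{g^*},w)=0$.

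Pull $a$ back by (2.1) to the form $a_\psi(v,v)=\int\mathsf B_\psi\nabla v\cdot\nabla v\,dx$ on $V_0$. On each half of $\Omega$, the matrix $\mathsf B_\psi$ is uniformly elliptic and depends smoothly on the values of $\psi$ and $\psi'$. Hence $A_\psi$ depends continuously on $\psi$ in the $C^1$-norm, as do $J_\psi$ and the operator $g\mapsto f^g_\psi$. By (A2) the operator in (4.3) is uniformly strongly monotone. So $\phi_\psi$ depends continuously on $\psi$, and by (4.4) so does $\mathcal N_\psi g$.

To prove (4.5), write $\mathsf B_\psi=I+\mathsf B^1_\psi+O(\|\psi\|_{C^1}^2)$, where $\mathsf B_\psi^1$ is linear in $\psi$. Let $w_\psi\in V_0$ minimize $a_\psi$ among functions with jump $\phi$. The Euler equations give
$$\|\nabla(w_\psi-w_0)\|\le C\|\psi\|_{C^1}\|\phi\|_X,\qquad a_\psi(w_0,w_0)=a_\psi(w_\psi,w_\psi)+a_\psi(w_0-w_\psi,w_0-w_\psi).$$
Therefore
$$\langle(A_\psi-A_0)\phi,\phi\rangle=\int\mathsf B_\psi^1\nabla w_0\cdot\nabla w_0\,dx+O(\|\psi\|_{C^1}^2\|\phi\|_X^2).$$
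The reflection $v(x_1,x_2)\mapsto-v(x_1,-x_2)$ maps $V_\psi$ onto $V_{-\psi}$ and preserves both the jump and the energy. Hence $A_\psi=A_{-\psi}$. Averaging the last formula over $\pm\psi$ removes the linear term. Since the operators are symmetric, (4.5) follows. □

## Appendix D. Proof of Lemma 4.2

Testing the two obstacle problems with each other's solutions shows that $\xi=S(f)-S(f_1)$ satisfies $\langle A_0\xi,\xi\rangle\le\langle f-f_1,\xi\rangle$. Both Lipschitz estimates follow.

For the flat line, the minimal extension $w$ of a jump $\xi\in X$ is odd in $x_2$. The function equal to $\pm|w|$ in $\Omega_0^\pm$ has the same energy and the jump $|\xi|$. Thus $\langle A_0|\xi|,|\xi|\rangle\le\langle A_0\xi,\xi\rangle$. With $\xi=\xi_+-\xi_-$ split into positive and negative parts, this says
$$\langle A_0\xi_+,\xi_-\rangle\le0. \tag{D.1}$$

For $\nu>0$ let $\phi^\nu$ solve the penalty equation $A_0\phi^\nu-\nu^{-1}\phi^\nu_-=f$. Testing with $-\phi^\nu_-$ and using (D.1), we get $\nu^{-1}\|\phi_-^\nu\|\le\|f\|$. Hence $\|A_0\phi^\nu\|\le2\|f\|$, and so $\|\phi^\nu\|_{H^1}\le C\|f\|$. Moreover, $\langle A_0\phi^\nu-f,\xi-\phi^\nu\rangle\ge0$ for all $\xi\ge0$. As $\nu\to0$, a subsequence converges weakly in $H^1$ and strongly in $X$. Its limit is nonnegative and solves the obstacle problem, so it equals $S(f)$. This proves the $H^1$-estimate.

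For the last claim put $\phi=S(f+A_0q)$ and $\bar\phi=S(f)+q+b$. Then $\bar\phi\ge0$, and $A_0\bar\phi\ge f+A_0q$ because $A_0S(f)\ge f$. Testing the inequality for $\phi$ with $\min(\phi,\bar\phi)$ gives
$$\langle A_0(\phi-\bar\phi),(\phi-\bar\phi)_+\rangle\le0.$$
By (D.1), $\phi\le\bar\phi\le S(f)+2b$. Replacing $(f,q)$ by $(f+A_0q,-q)$ gives $S(f)\le\phi+2b$. □
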